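# The Capacity of the Symmetric Gaussian Parallel Relay Channel with Bandwidth Mismatch to Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the two hops of the symmetric Gaussian parallel relay channel have equal bandwidths, bursty Amplify-and-Forward is known to come within a constant factor of the cut-set bound. For unequal bandwidths, Rezaei, Oveis Gharan, and Khandani proposed the Combined Amplify-and-Decode Forward (CADF) scheme. We determine the capacity of the symmetric channel to within an absolute constant factor, for every number of relays $M\ge2$, every bandwidth ratio, and all powers. The converse holds for arbitrary block codes and does not follow from the cut-set bound. Indeed, in the worst case over the bandwidth ratio and the powers, the cut-set bound exceeds the capacity by the factor $(1+o(1))\ln M/\ln\ln M$. We also show that time sharing among CADF, Rematch-and-Forward, and the traditional Gaussian schemes can be improved by a factor of order $\sqrt{M/\ln M}$, at very large relay power, and never by a factor of larger order.

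## I. Introduction

### A. Motivation

Many relays with weak observations can help a source only if their observations are combined. A Gaussian multiple access channel adds its inputs, so it combines one set of observations per channel use. If the first hop is wider than the second, there are more sums to deliver than channel uses to carry them. The cut-set bound lets the relays on one side of a cut cooperate, and so it ignores this difficulty. Our goal is to find what the difficulty costs.

### B. History

The parallel relay channel is due to Schein and Gallager [1], who studied Amplify-and-Forward (AF) and Decode-and-Forward (DF). Gastpar and Vetterli [2] showed that AF can be asymptotically optimal with many relays. For mismatched hops, Kochman, Khina, Erez, and Zamir [3] introduced Rematch-and-Forward (RF) and compared it with AF, DF, and Compress-and-Forward (CF). Rezaei, Oveis Gharan, and Khandani [4] then improved on RF with CADF. The upper bound in both works is the minimum of two cuts.

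For equal bandwidths, Niesen and Diggavi [5] used all cuts to approximate the symmetric capacity within 1.8 bits and within a factor 14. Chern and Özgür [6] obtained an additive gap of $O(\log M)$ for arbitrary channel gains. Converses stronger than the cut-set bound are known for relay and diamond channels whose relays reach the destination over bit pipes [7]–[9]. For estimation over a Gaussian multiple access channel, Lee, Barnes, and Özgür [10] bounded the trace of the Fisher information by the sum capacity. Their bound matches analog transmission up to a logarithmic factor.

### C. Contributions and Relation to Previous Works

Let $P_r$ be the relay power. We show that, up to a constant factor in rate, the first hop cannot exploit more than
$$\theta=\frac{\ln(M+M^2P_r)}{\ln M}$$
dimensions per dimension of the second hop. This extends the constant-factor approximation of [5] to every bandwidth ratio, with a formula that differs from the cut-set bound. Our constant is large, and we have not optimized it. We then find how far the cut-set bound and the achievable rates in [4] can be from the capacity.

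Our scheme packs several integer sums into one channel use. This device comes from computation over multiple access channels [11], [12]. The main new part is the converse. A trace bound as in [10] would allow on the order of $\theta\ln M$ useful dimensions. We remove the factor $\ln M$ by showing that each useful dimension forces the forwarded noise to gain entropy at almost every scale of the number of relays.

Entropy growth under convolution was linked to subspace structure by Hochman [13] in fixed dimension. Here the estimates must be uniform in the block length. Lemma 3 below adapts the transport argument behind the HWI inequality [14], and plays the role that reverse hypercontractivity plays in [8].

Section II gives the model, Section III the results, Section IV two examples, and Section V the conclusion. The longer proofs are in the appendices.

### D. Notation

Rates are in nats, and $C(x)=\frac12\ln(1+x)$. Lowercase bold letters are vectors. We write $f\lesssim g$ if $f\le Ag$ for an absolute constant $A$, and $f\asymp g$ if also $g\lesssim f$. Projections are orthogonal, and $\preceq$ is the positive semidefinite order.

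## II. The System Model

We use the model of [4]. A code has $n$ uses of the second hop and $\lfloor\rho n\rfloor$ uses of the first. The source sends $\mathbf x$, and
$$\mathbf y_m=\mathbf x+\mathbf z_m,\qquad \mathbf u_m=f_m(\mathbf y_m),\qquad \mathbf y=\sum_{m=1}^M\mathbf u_m+\mathbf z .$$
The noises are independent standard Gaussian vectors. The relay maps $f_m$ are arbitrary and may differ. The power constraints, averaged over the message and the noise, are $E\|\mathbf x\|^2\le n\rho P_s$ and $E\|\mathbf u_m\|^2\le nP_r$.

Let $C_s$ be the capacity per use of the second hop. Throughout, $M\ge2$ and $\rho,P_s,P_r>0$. We put
$$S=M\rho P_s,\qquad W=M^2P_r,\qquad\text{so that}\quad M^\theta=M+W .$$

The cut-set bound, with all cuts included, is
$$C_{cut}=\sup\ \min_{\mathcal T\subseteq\{1,\dots,M\}}\big[\rho C(|\mathcal T|P_s)+I(u_{\mathcal T^c};y\mid u_{\mathcal T})\big].$$
The supremum is over joint laws of scalar relay inputs, each of power at most $P_r$. For $\beta>0$, define
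$$F(\beta)=\min\Big\{\beta C\Big(\frac S\beta\Big),\ C(W),\ \min_{1\le k\le M}\Big[\beta C\Big(\frac{kS}{M\beta}\Big)+C\Big(\frac Wk\Big)\Big]\Big\}.\tag{1}$$
If $\mathcal T$ is a uniformly random set of size $k$, then $\sum_mu_m-\frac Mk\sum_{m\in\mathcal T}u_m$ has second moment at most $W/k$. Hence, as in [5],
$$C_s\le C_{cut}\le F(\rho).\tag{2}$$

## III. The Bandwidth Mismatch Case

### A. The Sum-and-Forward (SF) Scheme

Each relay rounds $D$ observations and sends them as the digits of one number. The destination reads the $D$ sums from the digits of its received signal.

**Theorem 1** *Let $D$ be an integer with $1\le D\le\rho$, and let $1\le s\le\min(M,S/D)$. If $(2^{21}Ms^3)^D\le M^\theta$, then $C_s\ge D\,C(s/3)$.*

*Proof:* Put $\Delta=1/(10\sqrt s)$ and $B=\lceil1200\sqrt{Ms^3}\rceil$, so that $B^{2D}\le M^\theta$. In this proof, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

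*Encoding:* For each use of the second hop, the source sends independent $\mathcal N(0,s/M)$ symbols $x_0,\dots,x_{D-1}$. Relay $m$ rounds $y_{m,l}/\Delta$ to the nearest integer $k_{m,l}$ and sends
$$u_m=\frac{10\Delta}{\sqrt M}\sum_{l}B^lk_{m,l}.$$
Since $\|u_m\|_2\le15B^{D-1}/\sqrt M$, we have $M+M^2Eu_m^2\le B^{2D}\le M+W$. Thus both power constraints hold.

*Decoding:* Let $t_l=M^{-1/2}\sum_my_{m,l}$ and $v_l=\Delta M^{-1/2}\sum_mk_{m,l}$. Given $x_l$, the rounding errors are independent and bounded by $\Delta/2$. Their mean vanishes at $x_l=0$. By Gaussian integration by parts, it is a $\Delta/2$-Lipschitz function of $x_l$. Therefore
$$\|v_l-t_l\|_4\le3^{1/4}\Delta(1+\sqrt s/2)\le0.2,\qquad\|v_l\|_4\le2.1\sqrt s .$$
Modulo $\lambda=B\Delta/\sqrt M\ge120s$, the number $y/(10B^l)$ equals
$$r_l=v_l+\sum_{j<l}B^{j-l}v_j+\frac z{10B^l}.$$
Here $\|r_l-v_l\|_4\le0.2$ and $\|r_l\|_4\le3\sqrt s$. The destination computes the representative $\hat t_l\in[-\lambda/2,\lambda/2)$. Since $|\hat t_l-r_l|\le4r_l^2/\lambda$, we get $\|\hat t_l-r_l\|_2\le0.3$. Hence $E(\hat t_l-t_l)^2\le1/2$.

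*Rate:* The error $\sqrt Mx_l-\frac s{1+s}t_l$ has variance $\frac s{1+s}$ and is independent of all received signals. So $y$ estimates $\sqrt Mx_l$ with mean square error at most $\frac32\cdot\frac s{1+s}$. This gives
$$I(x_0,\dots,x_{D-1};y)\ge\frac D2\ln\frac{2(1+s)}3\ge D\,C(s/3).$$
The induced channel is memoryless, and the coding theorem with cost constraints completes the proof. ■

### B. An Upper Bound for Arbitrary Relays

**Theorem 2** *For every $\epsilon>0$ there are $c>0$ and $M_0$ such that, for all $M\ge M_0$ and all $\rho,P_s,P_r$,*
$$C_s\le(1+\epsilon)\,\theta\,C(S/\theta)+M^{-c}(\theta+S).\tag{3}$$

*Proof:* See Appendix A. ■

The term $\theta C(S/\theta)$ is the broadcast cut of a network with the same source energy and with bandwidth ratio $\theta$. Making this replacement in every cut gives the main result.

**Theorem 3** *For all $M\ge2$ and all $\rho,P_s,P_r$,*
$$C_s\asymp F\big(\min(\rho,\theta)\big).$$
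*The best of bursty AF, DF, and SF achieves this order. If $\min(\rho,\theta)\le25$, bursty AF and DF suffice.*

*Proof:* See Appendix B. ■

### C. The Gap to the Cut-Set Bound

**Theorem 4** *As $M\to\infty$,*
$$\sup_{\rho,P_s,P_r}\frac{C_{cut}}{C_s}=(1+o(1))\frac{\ln M}{\ln\ln M}.$$

*Proof:* *Lower bound:* Fix $r\ge0$. Take $P_r=M^r$, $P_s=1/M$, and $\rho=2(1+r)\ln M$. With independent Gaussian relay inputs, a cut with $|\mathcal T|=k$ has value $\rho C(k/M)+C((M-k)P_r)$. This is concave in $k$, so
$$C_{cut}\ge\min\{\rho C(1),C(MP_r)\}\ge\tfrac{1+r}2\ln M .$$
Here $S=\rho$ and $\theta\to2+r$. Theorem 2 gives $C_s\le(1+o(1))\frac{2+r}2\ln\ln M$. Since $r$ is arbitrary, the lower bound follows.

*Upper bound:* It suffices to consider sequences of channels with $M\to\infty$ and $C_{cut}/C_s\ge\ln M/(2\ln\ln M)$. By (2) and Theorem 3, eventually $\rho>\theta$.

By (2), and by (13) in Appendix B, $C_{cut}$ is at most a constant times each term of $F(\theta)$ other than the first. So the first term is eventually the smallest. With $t=S/\theta$, Theorem 3 then gives $C_s\gtrsim\theta C(t)$. Also $C_{cut}\le\frac\theta2\min(t,\ln M)$ by (2). The assumed ratio therefore forces
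$$t\gtrsim\ln M,\qquad\ln t\lesssim\ln\ln M .$$
Taking $k=\lceil M/t\rceil$ in (2) gives
$$C_{cut}\le\theta+C(tW/M)\le\tfrac12\big(\theta-1+o(\theta)\big)\ln M .$$
In particular, the assumed ratio keeps $\theta$ bounded away from 1.

Apply Theorem 1 with $s=t$ and $D=\lfloor\theta\ln M/\ln(2^{21}Mt^3)\rfloor$. Eventually $D\ge\max\{1,\theta-1-o(\theta)\}$. Hence
$$C_{cut}\le(1+o(1))\tfrac D2\ln M,\qquad C_s\ge(1-o(1))\tfrac D2\ln\ln M .\qquad■$$

### D. The CADF, RF, and Traditional Coding Schemes

Let $R_0$ be the best rate obtained by time sharing among CADF, RF, AF, DF, and CF. Each slot may have its own shares of both bandwidths and both powers.

For CF we use the standard Gaussian form. With first-hop bandwidth $\gamma\le\rho$ and quantization noise variance $\nu$, it achieves
$$R=\gamma C\Big(\frac S{\gamma(1+\nu)}\Big)\quad\text{provided that}\quad R+\gamma MC(1/\nu)\le T,\tag{4}$$
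where $T=C(MP_r)=\frac{\theta-1}2\ln M$.

**Theorem 5** *For $M\ge2$,*
$$\sup_{\rho,P_s,P_r}\frac{C_s}{R_0}\asymp\sqrt{\frac M{\ln M}} .$$

*Proof:* *Lower bound:* AF and DF are special cases of CADF. In the CADF rate [4, (11)], an AF band of width $\alpha$ and source power $p$ contributes at most $\alpha C(Mp)$. These widths sum to at most 1 over all slots, so by concavity the AF bands contribute at most $C(S)$. The DF terms contribute at most half of their source energy. The RF rate [4, (35)] is at most $\frac12\ln M+\frac12\rho P_s$.

In (4), $C(1/\nu)\ge\frac1{2(1+\nu)}$. Using $\ln(1+x)\le\sqrt x$, we get
$$R\le\gamma C\Big(\frac{2ST}{\gamma^2M}\Big)\le\sqrt{\frac{ST}{2M}}.$$
This bound survives time sharing, by Cauchy–Schwarz and the concavity of $C$. Thus
$$R_0\le C(S)+\tfrac12\ln M+\frac S{2M}+\sqrt{\frac{ST}{2M}} .$$
For $\rho=\theta=S=M$, this is $O(\sqrt{M\ln M})$. For $M\ge25$, Theorem 1 with $s=1$ and $D=\lfloor M/25\rfloor$ gives $C_s\gtrsim M$. For smaller $M$, use $C_s\ge R_0$.

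*Upper bound:* Let $\beta=\min(\rho,\theta)$ and $\kappa=\sqrt{M/\ln M}$. If $\beta\le25$, then $R_0\gtrsim C_s$ by Theorem 3. Otherwise $T\ge\frac\theta3\ln M\gtrsim C(W)$. Choose $\gamma=\beta/\kappa$ and $\nu=3\kappa$, so that $\gamma MC(1/\nu)\le T/2$. After lowering the source power if necessary, (4) gives
$$R_0\ge\min\Big\{\frac T2,\ \frac\beta\kappa C\Big(\frac S{4\beta}\Big)\Big\}\gtrsim\frac{F(\beta)}\kappa\gtrsim\frac{C_s}\kappa .\qquad■$$

## IV. Two Examples

The table lists orders of growth for two channels from the proofs above. Both have $P_s=1/M$, and CADF may concentrate the source power on part of the band.

| Channel | CADF | $R_0$ | $C_s$ | $C_{cut}$ |
|---|---|---|---|---|
| $\rho=2\ln M$, $P_r=1$ | $\ln\ln M$ | $\ln\ln M$ | $\ln\ln M$ | $\ln M$ |
| $\rho=M$, $\theta=M$ | $\ln M$ | $\sqrt{M\ln M}$ | $M$ | $M$ |

In the first channel, CADF already has the right order, and the cut-set bound is loose at unit relay power. In the second, where $P_r$ is about $M^{M-2}$, the cut-set bound has the right order and the earlier schemes fall short.

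## V. Conclusion

Up to an absolute constant factor, the capacity of the symmetric Gaussian parallel relay channel is the cut expression (1) with the bandwidth ratio capped at $\theta$. In the worst case, the cut-set bound is too large by the factor $(1+o(1))\ln M/\ln\ln M$, and the schemes considered in [4] fall short by a factor of order $\sqrt{M/\ln M}$. We have not treated additive approximations or unequal channel gains.

# Appendix A

## Proof of Theorem 2

We split the relays into groups. We first show that the output of a group is sensitive to only about $n\theta$ directions of $\mathbf x$. We then show that inexpensive side information identifies these directions and accounts for all the others.

*Tools:*

Below, $\mathbf g$ is a standard Gaussian vector, and $D$ and $D_{1+\alpha}$ are the Kullback–Leibler and Rényi divergences. We use the following standard facts and their conditional versions.

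(a) If $\mathbf v$ is independent of $\mathbf g$, then $I(\mathbf v;\mathbf v+a\mathbf g)=\frac12\int_0^{1/a^2}\mathrm{mmse}(\mathbf v\mid\sqrt\gamma\,\mathbf v+\mathbf g)\,d\gamma\le E\|\mathbf v\|^2/(2a^2)$ [15].

(b) For any observation $O$, $E\|E[\mathbf g\mid O]\|^2\le2I(\mathbf g;O)$.

(c) A law at divergence $\kappa$ from $\mathcal N(0,\tau I)$ can be coupled to it with mean square distance at most $2\tau\kappa$ [16].

(d) For $\alpha>0$, $D(P\|\bar Q)\le(1+1/\alpha)D(P\|Q)+D_{1+\alpha}(Q\|\bar Q)$. This is the Donsker–Varadhan inequality applied to $\alpha\ln(dQ/d\bar Q)$.

*The Entropy of a Sum:*

**Lemma 1** *Let $(\xi_m,\mathbf h_m)$, $1\le m\le M$, be independent pairs with $E\|\mathbf h_m\|^2<\infty$. With $\mathbf n_m$ standard Gaussian and independent of the pairs, put*
$$\mathbf e_m=\mathbf h_m-E[\mathbf h_m\mid\xi_m,\mathbf h_m+\sigma\mathbf n_m],\qquad\Gamma_m=E\,\mathbf e_m\mathbf e_m^T,\qquad\Gamma=\sum_m\Gamma_m .$$
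*Let $\mathcal B$ be an independent uniformly random set of $qM\ge1$ indices, and let $\mathbf h=\sum_{m\in\mathcal B}\mathbf h_m$. If $a^4\ge qM\sigma^4$, then*
$$I(\mathbf h;\mathbf h+a\mathbf g\mid\xi,\mathcal B)\ge\tfrac12\ln\det\Big(I+\frac{q\Gamma}{2a^2}\Big).$$

*Proof:* Put $r=\sigma/a\le1$. Realize $\mathbf n_m=r\mathbf g+\sqrt{1-r^2}\,\mathbf g_m$ with independent standard Gaussian $\mathbf g_m$. Then $a\mathbf g-\sigma\mathbf n_m$ is independent of $\mathbf n_m$. For $m\in\mathcal B$, the vector $\mathbf h+a\mathbf g$ is therefore $\mathbf h_m+\sigma\mathbf n_m$ plus terms independent of $(\xi_m,\mathbf h_m,\mathbf n_m)$. So $\mathbf e=\sum_{m\in\mathcal B}\mathbf e_m$ satisfies
$$E[\mathbf e\mid\mathbf h+a\mathbf g,\xi,\mathcal B]=0,\qquad E\,\mathbf h\mathbf e^T=q\Gamma.\tag{5}$$

Let $\bar{\mathbf e}_m=E[\mathbf e_m\mid\mathbf g]$ and $\bar{\mathbf e}=\sum_{m=1}^M\bar{\mathbf e}_m$. The Hermite coefficients of degree $j$ of $\bar{\mathbf e}_m$ are $r^j$ times those of $E[\mathbf e_m\mid\mathbf n_m]$. The constant part is zero. The linear part is $-\Gamma_m\mathbf g/a$, because $E\,\mathbf e_m\mathbf n_m^T=-\Gamma_m/\sigma$. The remainder has covariance at most $r^4\Gamma_m$. By Cauchy–Schwarz,
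$$E\,\bar{\mathbf e}\bar{\mathbf e}^T\preceq\Gamma^2/a^2+Mr^4\Gamma .$$
The $\mathbf e_m$ are independent given $\mathbf g$, and two distinct indices both lie in $\mathcal B$ with probability at most $q^2$. Since $qMr^4\le1$,
$$E\,\mathbf e\mathbf e^T\preceq q\Gamma+q^2E\,\bar{\mathbf e}\bar{\mathbf e}^T\preceq q\Gamma\,(2I+q\Gamma/a^2).$$

Let $\mathbf d=\mathbf h-E[\mathbf h\mid\mathbf h+a\mathbf g,\xi,\mathcal B]$ and $U=(2I+q\Gamma/a^2)^{-1}$. By (5), $E\,\mathbf d\mathbf e^T=q\Gamma$. Hence
$$E\|\mathbf d\|^2\ge2E\langle\mathbf d,U\mathbf e\rangle-E\|U\mathbf e\|^2\ge\mathrm{tr}(q\Gamma U).$$
The same bound holds for every larger value of $a$. Integrating it in (a) proves the lemma. ■

*The Output of a Random Group:*

Fix an integer $J\ge20$, and put
$$\delta=M^{-1/J^2},\quad\omega=\lfloor M^{1/J}\rfloor,\quad K=\lceil\delta^{-2}\rceil,\quad k=\frac MK,\quad\sigma^2=\frac1{\delta^2k},\quad\tau=\frac{\delta^{-1/4}}M .$$
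We take $M$ large in terms of $J$ only.

Fix a code and condition on a codeword $\mathbf x$. Define
$$P(\mathbf x)=\frac1{nM}\sum_mE\|\mathbf u_m\|^2,\qquad L=n\ln\big(M+M^2P(\mathbf x)\big).$$
By concavity, the average of $L$ over the codewords is at most $n\theta\ln M$.

Write $\mathbf z_m=(\mathbf b_m+\mathbf w_m)/\sqrt2$ with independent standard Gaussian $\mathbf b_m,\mathbf w_m$. Let independent Bernoulli$(1/K)$ variables $\eta_m$ select a group of relays. With independent $\mathbf z'_m\sim\mathcal N(0,I/(MK))$, set
$$\xi_m=(\eta_m,\eta_m\mathbf b_m),\qquad\boldsymbol\zeta_m=\eta_m\mathbf u_m+\mathbf z'_m,\qquad\mathbf o=\sum_m\boldsymbol\zeta_m .$$
Thus $\mathbf o$ is the sum of the group's signals in noise of variance $1/K$. We measure its sensitivity by
$$\boldsymbol\psi=k^{-1/2}E\Big[\sum_m\eta_m\mathbf w_m\ \Big|\ \xi,\mathbf o\Big].$$

**Lemma 2** *Let $d=\frac{(1+J\delta)J^2}{(J-4)^2}\cdot\frac L{\ln M}$. There is a projection $\Pi_{\mathbf x}$, whose kernel has dimension at most $d$, such that $E\|\Pi_{\mathbf x}\boldsymbol\psi\|^2\le2\delta L$.*

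*Proof:* Let $\boldsymbol\phi_m=k^{-1/2}\eta_mE[\mathbf w_m\mid\xi_m,\boldsymbol\zeta_m]$. Given $\xi$, these vectors are independent and centered. Also $\boldsymbol\psi=E[\sum_m\boldsymbol\phi_m\mid\xi,\mathbf o]$. By (b), the Gaussian channel capacity formula, and concavity,
$$E\|\boldsymbol\psi\|^2\le\sum_mE\|\boldsymbol\phi_m\|^2\le n\ln\big(1+MKP(\mathbf x)\big)\le L.\tag{6}$$

Take the orthogonal Hoeffding decomposition $\boldsymbol\psi=\sum_{\mathcal I\ne\emptyset}\boldsymbol\psi_{\mathcal I}$ in the independent variables $(\xi_m,\boldsymbol\zeta_m)$. Its first-order terms are $\mathbf h_m=E[\boldsymbol\psi\mid\xi_m,\boldsymbol\zeta_m]$, and $\sum_mE\|\mathbf h_m\|^2\le L$. Define $\mathbf e_m$ and $\Gamma$ as in Lemma 1, and let $O_m=(\xi_m,\mathbf h_m+\sigma\mathbf n_m)$. Since $\mathbf w_m$ is independent of $\xi_m$, facts (b) and (a) give
$$\sum_mE\|E[\boldsymbol\phi_m\mid O_m]\|^2\le\frac2k\sum_mI(\mathbf w_m;O_m)\le\frac L{k\sigma^2}=\delta^2L .$$
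Split $\mathbf h_m=\mathbf e_m+E[\mathbf h_m\mid O_m]$ and apply Cauchy–Schwarz to each part. For every projection $\Pi$, we obtain
$$E\|\Pi\boldsymbol\psi\|^2=\sum_mE\langle\Pi\mathbf h_m,\boldsymbol\phi_m\rangle\le\sqrt{L\,\mathrm{tr}(\Pi\Gamma)}+\delta L.\tag{7}$$

It remains to show that $\Gamma$ is close to having low rank. Order the relays by an independent uniform permutation $\pi$. For $0\le j\le J$, let $\mathcal A_j$ be the first $\omega^j$ relays and let $\mathbf o_j=\sum_{m\in\mathcal A_j}\boldsymbol\zeta_m$. Let $H_j$ be the differential entropy of $\mathbf o_j$ given $(\xi,\pi)$. The $H_j$ are nondecreasing.

The vector $\mathbf o_0$ contains independent Gaussian noise of variance $1/(MK)$. Given $\pi$, the average variance per coordinate of $\mathbf o_J$ is at most $kP(\mathbf x)+1/K$. Hence
$$H_J-H_0\le L/2.\tag{8}$$

Fix $4\le j\le J-1$. Put $q=\omega^j/M\le1/\omega$, $\mathcal B=\mathcal A_j\setminus\mathcal A_{j-1}$, and $\mathbf h=\sum_{m\in\mathcal B}\mathbf h_m$. Because $\mathbf o$ is a sum of independent terms, the vector
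$$\boldsymbol\psi^{(j)}=E[\boldsymbol\psi\mid\pi,(\xi_m,\boldsymbol\zeta_m)_{m\in\mathcal A_j}]=\sum_{\mathcal I\subseteq\mathcal A_j}\boldsymbol\psi_{\mathcal I}$$
is a function of $(\xi,\pi,\mathbf o_j)$. A given index lies in $\mathcal A_{j-1}$ with probability $q/\omega$. A given set of at least two indices lies in $\mathcal A_j$ with probability at most $q^2\le q/\omega$. So orthogonality gives $E\|\boldsymbol\psi^{(j)}-\mathbf h\|^2\le qL/\omega$.

Take $a^2=q/(\omega\delta)$. Then $a^4\ge|\mathcal B|\sigma^4$, since $\omega^j\ge\omega^4\ge(\omega K/\delta)^2$. Also $|\mathcal B|\ge qM/2$. By data processing, (a), and Lemma 1,
$$\begin{aligned}H_j-H_{j-1}&=I\big((\boldsymbol\zeta_m)_{m\in\mathcal B};\mathbf o_j\mid\xi,\pi\big)\ge I(\mathbf h;\boldsymbol\psi^{(j)}\mid\xi,\pi)\\&\ge I(\mathbf h;\mathbf h+a\mathbf g\mid\xi,\pi)-\frac{E\|\mathbf h-\boldsymbol\psi^{(j)}\|^2}{2a^2}\\&\ge\tfrac12\ln\det(I+\omega\delta\Gamma/4)-\delta L/2 .\end{aligned}$$
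Summing over $j$ and using (8),
$$(J-4)\ln\det(I+\omega\delta\Gamma/4)\le(1+J\delta)L .$$

For large $M$, $\ln(1+\omega\delta^3/4)\ge(J-4)J^{-2}\ln M$. By concavity, the eigenvalues $\lambda_i$ of $\Gamma$ then satisfy $\sum_i\min(1,\lambda_i/\delta^2)\le d$. Let $\Pi_{\mathbf x}$ project onto the eigenspaces with $\lambda_i<\delta^2$. Its kernel has dimension at most $d$, and $\mathrm{tr}(\Pi_{\mathbf x}\Gamma)\le\delta^2d\le\delta^2L$. Now apply (7). ■

*Learning the Subspace:*

The projection $\Pi_{\mathbf x}$ depends on the codeword, so the destination does not know it. Let $\Lambda=E[\boldsymbol\psi\boldsymbol\psi^T\mid\xi]$ and $\bar\Lambda=E\Lambda$. The matrix $\Lambda$ is a function of
$$\big(\eta_m,\ \eta_m(\mathbf x+\mathbf b_m/\sqrt2)\big)_{m\le M},$$
and it is the same function for every $\mathbf x$. Let $V$ consist of $N=\lceil1/\delta\rceil$ fresh copies of this collection, independent of each other and of everything else given $\mathbf x$. Let $\hat\Lambda$ be the average of the resulting $N$ matrices.

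Let $\Pi$ project onto the eigenspaces of $\hat\Lambda$ with eigenvalues below $\sqrt\delta$. Put $\Pi^\perp=I-\Pi$ and $\hat d=\mathrm{rank}\,\Pi^\perp$. Since $\Pi^\perp\preceq\hat\Lambda/\sqrt\delta$,
$$E\hat d\le d+E\,\mathrm{tr}(\Pi_{\mathbf x}\Pi^\perp)\le d+2\sqrt\delta L\le L.\tag{9}$$
Among all projections, $\Pi$ minimizes $\mathrm{tr}(\Pi\hat\Lambda)+\sqrt\delta\,\mathrm{rank}(I-\Pi)$. Comparing with $\Pi_{\mathbf x}$ gives $E\,\mathrm{tr}(\Pi\hat\Lambda)\le3\sqrt\delta L$.

Next, $\Lambda\preceq k^{-1}(\sum_m\eta_m)I$ and $\mathrm{tr}\,\Lambda\le\sum_mE[\|\boldsymbol\phi_m\|^2\mid\xi_m]$. With (6), these give $E\,\mathrm{tr}\,\Lambda^2\le(1+1/k)L\le2L$. Since $E\hat\Lambda=\bar\Lambda$, Cauchy–Schwarz yields
$$E\,\mathrm{tr}(\Pi\bar\Lambda)=E\,\mathrm{tr}(\Pi\hat\Lambda)+E\,\mathrm{tr}\big(\Pi^\perp(\hat\Lambda-\bar\Lambda)\big)\le3\sqrt\delta L+\sqrt{\frac{2L\,E\hat d}N}\le5\sqrt\delta L.\tag{10}$$

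*Simulating the Other Directions:*

Fix $\Pi$ and a group of $\ell\le2k$ relays. Let $P_{\mathbf x}$ be the law of the group output $\mathbf o$. Let $Q_{\mathbf x}$ be its law when the joint covariance of the group's observation noises is changed from $I$ to $I-\tau\mathbf 1\mathbf 1^T\otimes\Pi$. Note that $8\tau k\le1$ for large $M$.

**Lemma 3** *For $\mathbf t\sim\mathcal N(0,\tau\Pi)$, with $m$ ranging over the group,*
$$E\,D(P_{\mathbf x}\|Q_{\mathbf x+\mathbf t})\le2\tau\,E\Big\|\Pi\,E\Big[\sum_m\mathbf w_m\ \Big|\ (\mathbf b_m),\mathbf o\Big]\Big\|^2 .$$

*Proof:* We may assume $\ell\ge1$. Write the modified noises as $\mathbf b'_m+\mathbf w_m/\sqrt2$, where $(\mathbf b'_m)$ has covariance $I/2-\tau\mathbf 1\mathbf 1^T\otimes\Pi\succeq0$. With input $\mathbf x+\mathbf t$, we may identify $\mathbf b_m/\sqrt2=\mathbf t+\mathbf b'_m$. In particular, $P_{\mathbf x}=E\,Q_{\mathbf x+\mathbf t}$.

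Fix $\mathbf o$. Let $p$ be the density of $P_{\mathbf x}$ at $\mathbf o$. For $\mathbf t$ in the range of $\Pi$, let $f(\mathbf t)$ be the log density of $Q_{\mathbf x+\mathbf t}$ at $\mathbf o$. The average of the $\mathbf w_m/\sqrt2$ is $\mathcal N(0,I/(2\ell))$ and is independent of the deviations from that average. Hence $e^f$ is a Gaussian convolution of a bounded positive function, and
$$\nabla^2f\succeq-4kI,\qquad\nabla f(\mathbf t)=\sqrt2\,\Pi\,E\Big[\sum_m\mathbf w_m\ \Big|\ \mathbf t,\mathbf o\Big].$$

Let $\tilde{\mathbf t}$ have the posterior law of $\mathbf t$ given $\mathbf o$. Its divergence from the prior is $\kappa=Ef(\tilde{\mathbf t})-\ln p$. Use (c) to couple it with a vector $\mathbf t$ that has the prior law. Expanding $f$ around $\tilde{\mathbf t}$ gives
$$\ln p-Ef(\mathbf t)\le-\kappa+\sqrt{2\tau\kappa\,E\|\nabla f(\tilde{\mathbf t})\|^2}+4k\tau\kappa\le\tau E\|\nabla f(\tilde{\mathbf t})\|^2 .$$
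Now average over $\mathbf o\sim P_{\mathbf x}$. Given $(\mathbf b_m)$, the shift $\mathbf t$ is independent of $((\mathbf w_m),\mathbf o)$, so Jensen's inequality gives the claim. ■

*Bounding the Rate:*

From here on, expectations also average over the codeword. Assign the relays independently and uniformly to $K$ groups, conditioned on every group having at most $2k$ members. By Chebyshev's inequality, this event has probability at least $1-K/k\ge1/2$.

Give the destination the partition and the $K$ group outputs, each with independent noise of variance $1/K$. The sum of these outputs is $\mathbf y$. Also give it $V$ and $\mathbf v=\Pi\mathbf x+\mathbf t$, where $\mathbf t\sim\mathcal N(0,\tau\Pi)$ is fresh. By (a) and $E\|\mathbf x\|^2\le nS/M$,
$$I(\mathbf x;V,\mathbf v)\le\Big(Nk+\frac1{2\tau}\Big)\frac{nS}M\le3\delta^{1/4}nS.\tag{11}$$

Now let $P_{\mathbf x}$ and $Q_{\mathbf x}$ denote the product laws over the $K$ groups. Before conditioning on the sizes, each group is distributed as in Lemma 2. The conditioning at most doubles a nonnegative expectation. So Lemma 3 and (10) give
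$$E\,D(P_{\mathbf x}\|Q_{\mathbf x+\mathbf t})\le4\tau kK\,E\,\mathrm{tr}(\Pi\bar\Lambda)\le20\,\delta^{1/4}n\theta\ln M.\tag{12}$$

Observe that $\mathbf x+\mathbf t=\Pi^\perp\mathbf x+\mathbf v$. For $\lambda>0$, let $\bar Q$ be the average of $Q_{\mathbf x'+\mathbf v}$ over $\mathbf x'\sim\mathcal N(0,\frac\lambda M\Pi^\perp)$. This law depends only on the side information.

In the range of $\Pi^\perp$, the relay noises are still independent and standard. The normalized sum of the observations is therefore sufficient for that part of the input. So $Q_{\mathbf x+\mathbf t}$ and $\bar Q$ are the images of $\mathcal N(\sqrt M\Pi^\perp\mathbf x,\Pi^\perp)$ and $\mathcal N(0,(1+\lambda)\Pi^\perp)$ under one channel. Data processing and the Gaussian formula for Rényi divergence [17] give
$$\begin{aligned}D_{1+\alpha}(Q_{\mathbf x+\mathbf t}\|\bar Q)&\le\hat d\,C(\lambda)+\frac{\hat d}{2\alpha}\ln\frac{1+\lambda}{1+\lambda+\alpha\lambda}+\frac{(1+\alpha)M\|\mathbf x\|^2}{2(1+\lambda+\alpha\lambda)}\\&\le\hat d\,C(\lambda)+\frac{(1+\alpha)M\|\mathbf x\|^2-\lambda\hat d}{2(1+\lambda+\alpha\lambda)} .\end{aligned}$$
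The coefficient of $\hat d$ in the last line is nonnegative. By (9), $E\hat d\le n\theta'$ for some $\theta'=(1+O(1/J))\theta$ with $\theta'\ge\theta$. Choose $\alpha=1/J$ and $\lambda=(1+\alpha)S/\theta'$. The expectation of the last line is then at most $n\theta'C(\lambda)$.

Given the side information, the mutual information between $\mathbf x$ and the group outputs is at most $E\,D(P_{\mathbf x}\|\bar Q)$. Combining (d), (11), and (12),
$$\frac1nI(\mathbf x;\mathbf y)\le\big(1+O(1/J)\big)\,\theta C(S/\theta)+20(1+J)\delta^{1/4}\theta\ln M+3\delta^{1/4}S .$$
Choose $J$ large in terms of $\epsilon$, and take $c=1/(5J^2)$. Fano's inequality gives (3). ■

# Appendix B

## Proof of Theorem 3

Write $p=S/M=\rho P_s$.

*Converse:*

If $\rho\le\theta$, use (2). Otherwise we compare $C_s$ with each term of $F(\theta)$. The term $C(W)$ is covered by (2).

For the first term, fix $c$ and $M_0$ from Theorem 2 with $\epsilon=1$.

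- If $S\le\theta$, then $C_s\le S/2\lesssim\theta C(S/\theta)$.
- If $S>\theta$, and either $M<M_0$ or $S\ge\theta M^c$, then $C_s\le C(W)\le\frac\theta2\ln M\lesssim\theta C(S/\theta)$.
- In the remaining case, the last term of (3) is at most $2\theta\lesssim\theta C(S/\theta)$.

For the other terms, we claim that
$$C_{cut}\lesssim\theta C(kp/\theta)+C(W/k),\qquad1\le k\le M.\tag{13}$$
If $kp\le\theta$, this follows from $C_{cut}\le kp/2+C(W/k)$. Otherwise, use (2) with $k'=\lfloor\theta/p\rfloor$, or use the term $C(W)$ if $k'=0$. Since $\max(k',1)\ge\theta/(2p)$,
$$C_{cut}\le\frac\theta2+\frac12\ln\frac{2kp}\theta+C(W/k).$$
This implies (13), because $kp>\theta\ge1$.

*Achievability with AF and DF:*

DF achieves $R_{DF}=\min\{\rho C(P_s),C(W)\}$. Bursty AF uses a band of width $\gamma\le\min(\rho,1)$ on both hops and concentrates all power there. It achieves
$$\gamma C\Big(\frac{Wp}{\gamma(\gamma+p+W/M)}\Big)\ge\gamma C(\chi_\gamma/3),\qquad\chi_\gamma=\min\Big\{\frac S\gamma,\frac W\gamma,\frac{Wp}{\gamma^2}\Big\}.$$
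Let $\beta=\min(\rho,1)$ and $\mu=\min\{S,W,\sqrt{Wp}\}$. We show that one of the two schemes achieves a constant fraction of $F(\beta)$.

*Case 1:* $\mu\le\beta$. With $\gamma=\mu$, AF achieves at least $\mu C(1/3)$. Also $F(\beta)\le3\mu/2$. This is immediate if $\mu=S$ or $\mu=W$. Otherwise $1\le\sqrt{W/p}\le M$, and we take $k=\lceil\sqrt{W/p}\rceil$ in (1).

*Case 2:* $\mu>\beta$. Now $\chi_\beta>1$. Take $k=\min(M,\lceil W/\beta\rceil)$. Then $kp/\beta\le2\chi_\beta\max(1,p/\beta)$. Use the term of (1) with this $k$, or the first term if $W/\beta>M$. This gives
$$F(\beta)\le\beta C(kp/\beta)+\beta/2\lesssim\beta C(\chi_\beta)+\beta C(p/\beta).$$
Since also $F(\beta)\le C(W)$, we obtain $F(\beta)\lesssim\beta C(\chi_\beta/3)+R_{DF}$.

Finally, $F(\lambda)\le\lambda F(1)$ for $\lambda\ge1$. This proves the theorem when $\min(\rho,\theta)\le25$.

*Achievability with SF:*

Now let $\beta=\min(\rho,\theta)>25$, so that $W\ge M$. If $S\le1$, then $\mu=S$, and AF achieves at least $S\,C(1/3)\gtrsim F(\beta)$.

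If $S>1$, put $D=\lfloor\min(\beta/25,S)\rfloor$ and $s=\min(M,S/D)$. Theorem 1 applies, because $2^{21}Ms^3\le M^{25}$.

- If $S\le\beta/25$, the SF rate is at least $D\,C(1/3)\gtrsim S\gtrsim F(\beta)$.
- If $S>\beta/25$ and $s=S/D$, then $D\asymp\beta$, and the SF rate is $\gtrsim\beta C(S/\beta)\ge F(\beta)$.
- If $S>\beta/25$ and $s=M$, the SF rate is $\gtrsim\beta\ln M$, while $F(\beta)\le\frac\beta2\ln M+R_{DF}$.

In each case, the better of SF and DF achieves a constant fraction of $F(\beta)$. ■
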